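# Q-order $m+1/2$ and a doubly logarithmic iteration bound for a higher order interior-point method for $P_*(\kappa)$-LCP in a wide neighborhood of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract** We propose a higher order interior-point method for $P_*(\kappa)$-linear complementarity problems. It starts from a strictly feasible point in the wide neighborhood of Ai and Zhang and remains there. It needs neither $\kappa$ nor any information on degeneracy. For a fixed $m\ge1$, all sufficiently late iterations use one factorization and $m$ backsolves. The Q-order is $m+1$ for nondegenerate problems and $m+1/2$ for degenerate ones, where the previously known order is $(m+1)/2$. In dimension $n\ge m+2$, no step based only on the current point and $m$ solves with its Newton matrix can guarantee a higher order. For fixed neighborhood parameters, the method reduces the gap by the factor $\exp(-L)$, $L\ge 2$, within
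$$O\big(\min\{NL,\ n^2(N\log(n(1+\kappa)\chi)+\log L)\}\big),\qquad N=\sqrt{n(1+\kappa)},$$
iterations, where $\chi$ depends only on the matrix. An iteration needs at most two factorizations and $m+O(\log(2+\kappa))$ backsolves, in exact arithmetic.

**Keywords** Linear complementarity problem · Interior-point methods · Wide neighborhood · Degenerate problems · Superlinear convergence · Circuit imbalance

## 1 Introduction

Kojima et al. [8] introduced the $P_*(\kappa)$-matrices and solved the corresponding linear complementarity problems (LCPs) in $O((1+\kappa)\sqrt nL)$ iterations. Väliaho [20] proved that the union of these classes is the class of sufficient matrices. The dependence on $\kappa$ was improved only recently. Ma et al. [10] showed that $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ Newton steps reduce the gap by a constant factor.

Local convergence is delicate when the problem is degenerate, that is, when it has no strictly complementary solution. Monteiro and Wright [13] showed that the usual first order methods are then not superlinearly convergent. Mizuno [11] restored superlinear convergence by estimating the optimal partition, and Sturm [19] obtained the order $3/2$ without such an estimate. With $m$ derivatives of the central path, Stoer et al. [18] reached the Q-order $m+1$ for nondegenerate problems and $(m+1)/2$ in general. Liu and Potra [9] and Potra and Stoer [15] obtained the same orders in wide neighborhoods, the latter with one factorization and $m$ backsolves per iteration. To our knowledge these orders have not been improved.

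Ai and Zhang [1] introduced a wide neighborhood in which monotone LCPs are solved in $O(\sqrt nL)$ iterations, and Potra [14] extended their approach to sufficient problems. Kheirfam and Chitsaz [7] gave a higher order corrector–predictor method in this neighborhood. It has $O((1+\kappa)\sqrt nL)$ iteration complexity and, with two factorizations per iteration, the Q-orders $m+1$ and $(m+1)/2$. The first of these orders requires knowing in advance that the problem is nondegenerate.

In this paper we improve both parts of that theorem. As in [7], we assume a strictly feasible starting point in the neighborhood, fixed neighborhood parameters and exact arithmetic.

First, we raise the order for degenerate problems from $(m+1)/2$ to $m+1/2$ (Theorem 3.11). The method detects degeneracy by itself and eventually needs one factorization per iteration. We also prove that, for $n\ge m+2$, the orders $m+1/2$ and $m+1$ are optimal among steps that use only the current point and $m$ solves with its Newton matrix (Theorem 4.1). The restriction on the matrix is essential. A different matrix gives any prescribed order (Remark 4.2), and rounding procedures give an exact solution [6].

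Second, we show that the fast convergence is not only asymptotic. Outside at most $n^2$ ranges of the gap, whose logarithmic widths do not depend on $q$, the method takes long steps. This gives the iteration bound stated in the abstract (Theorem 3.7). Its second term is doubly logarithmic in the accuracy, and involves $q$ and the starting point only through $L$. Its first term is smaller than the bounds of [7,10], where we count factorizations and allow $O(\log(2+\kappa))$ additional backsolves for each. The bound still grows like $\sqrt\kappa$, so it is not polynomial in the input size.

Several ideas come from earlier work. Our corrector direction and second order predictor arc are those of [7]. Bounds governed by the constraint matrix are due, for linear programming, to Vavasis and Ye [21]; see also Dadush et al. [4] and the polarized path segments of Allamigeon et al. [3]. Monteiro and Tsuchiya [12] proved a doubly logarithmic bound for linear programming, which is the model for ours. Our local step combines a partition estimate in the spirit of [11] with the reuse of a factorization, as in Wright and Zhang [22]. Analyticity of central paths was studied in [17], and our use of complex solutions was suggested by the real-rootedness of the central curve of a linear program [5].

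Section 2 collects the basic facts. Section 3 presents the algorithm and proves its complexity bound and Q-order. Section 4 shows that this order is optimal, and Sect. 5 concludes.

## 2 The $P_*(\kappa)$-LCP and wide neighborhood

Given $M\in R^{n\times n}$ and $q\in R^n$, with $n\ge2$, we look for $z=(x,s)\in R^{2n}$ such that
$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{2.1}$$
Operations on vectors are componentwise, $e$ is the vector of ones, $v^+=\max\{v,0\}$, $v^-=\min\{v,0\}$, and $\|\cdot\|$ is the Euclidean norm. The indices $i$ and $n+i$ form the $i$th *pair* of $z$, and $j'$ denotes the other member of the pair containing $j$.

Let $\mathcal L=\{(u,Mu):u\in R^n\}$. We assume that $M$ is a $P_*(\kappa)$-matrix:
$$(1+4\kappa)\sum_{u_iv_i>0}u_iv_i+\sum_{u_iv_i<0}u_iv_i\ge0\qquad\text{for all }(u,v)\in\mathcal L. \tag{2.2}$$
Let $\mathcal F=\{z\ge0:s=Mx+q\}$, let $\mathcal F^0$ consist of its positive points, and write $\mu=\mu(z)=x^Ts/n$. We assume $\mathcal F^0\ne\emptyset$, so that (2.1) has a solution [8].

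Fix $0<\alpha<1$ and $0<\tau\le1/4$. The neighborhood of Ai and Zhang is
$$\mathcal N=\{z\in\mathcal F^0:\delta(z)\le\alpha\},\qquad \delta(z)=\Big\|\Big(\frac{xs}{\tau\mu}-e\Big)^-\Big\|.$$
Its points satisfy $xs\ge\beta\mu e$, where $\beta=(1-\alpha)\tau$. For positive $z$ we put $A_z(u,v)=u/x+v/s$, and we set
$$K=\sqrt{(1+2\kappa)n/\beta},\qquad \Gamma_0=(1+4\kappa)n/\beta.$$

**Lemma 2.1**

(i) *If $p\tilde p=uv$ for some $(u,v)\in\mathcal L$, then $\|p\|^2+\|\tilde p\|^2\le(1+2\kappa)\|p+\tilde p\|^2$.*

(ii) *For every positive $z$, feasible or not, $A_z:\mathcal L\to R^n$ has an inverse $W_z$. If $xs\ge\beta\mu e$, then $\|(W_zb)/z\|_\infty\le K\|b\|_\infty$.*

(iii) *For $z,\tilde z\in\mathcal F$ we have $x^T\tilde s+s^T\tilde x\le(1+4\kappa)(x^Ts+\tilde x^T\tilde s)$. Hence the level sets of $\mu$ on $\mathcal F$ are bounded, and $z^*\le\Gamma_0z$ for every solution $z^*$ and every $z\in\mathcal N$.*

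(iv) *If $z,\tilde z\in\mathcal F^0$ and $\tilde x\tilde s=c\,xs(e+f)$, with $c>0$ and $\|f\|_\infty\le1/2$, then $\delta(\tilde z)\le\delta(z)+2\sqrt n\|f\|_\infty$.*

*Proof* Since $4p_i\tilde p_i\le(p_i+\tilde p_i)^2$, (2.2) gives $p^T\tilde p\ge-\kappa\|p+\tilde p\|^2$, and (i) follows. For (ii), apply (i) to $p=\sqrt{xs}\,u/x$ and $\tilde p=\sqrt{xs}\,v/s$. For (iii), apply (2.2) to $z-\tilde z$ and use $(x_i-\tilde x_i)(s_i-\tilde s_i)\le x_is_i+\tilde x_i\tilde s_i$. Finally, (iv) follows from $\tilde x\tilde s/\mu(\tilde z)\ge(1-2\|f\|_\infty)xs/\mu$. □

After one factorization of the Newton matrix $\operatorname{diag}(s)+\operatorname{diag}(x)M$, each evaluation of $W_z$ costs one backsolve.

A nonzero vector of $\mathcal L$ with minimal support is called *elementary*. The *circuit imbalance* $\chi$ is the largest ratio $|g_j/g_k|$ of nonzero entries of an elementary vector $g$. For integer $M$ it is at most the largest absolute value of a minor of $(M,\ -I)$. Every $p\in\mathcal L$ has a *conformal decomposition* [16]: it is a sum of at most $2n$ elementary vectors $g$ such that each nonzero $g_j$ has the sign of $p_j$.

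## 3 A higher order corrector–predictor algorithm

### 3.1 Algorithmic framework

#### 3.1.1 The corrector step

At $z\in\mathcal N$, let $r=(\tau\mu e-xs)^-+\sqrt n\,(\tau\mu e-xs)^+$. Define $w^i=(u^i,v^i)\in\mathcal L$ by
$$su^1+xv^1=r,\qquad su^i+xv^i=-\sum_{j=1}^{i-1}u^jv^{i-j}\quad(i\ge2). \tag{3.1}$$
For $l=1,2,\dots$, put $t=2^{-l}/\sqrt n$ and $\bar z=z+\sum_{i=1}^lt^iw^i$. We accept the first $\bar z$ that satisfies
$$\bar z>0,\qquad\|\bar x\bar s-xs-tr\|\le2^{-l}\alpha\tau\mu/8. \tag{3.2}$$
Thus each trial halves the step and raises the order by one.

#### 3.1.2 The predictor step

At the corrected point we compute
$$\bar w^1=W_{\bar z}(-2e),\qquad\bar w^2=W_{\bar z}(e-U^1V^1),\qquad\text{where }(U^i,V^i)=\bar w^i/\bar z.$$
Put $\gamma=\alpha-\delta(\bar z)$ and $E=\|U^1V^2+U^2V^1\|_\infty+\|U^2V^2\|_\infty$. The predicted point is
$$z^+=\bar z+(1-\theta)\bar w^1+(1-\theta)^2\bar w^2,\qquad\theta^2=\min\{1,\,8\sqrt nE/\gamma\}. \tag{3.3}$$

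#### 3.1.3 The fast step

Let $z\in\mathcal N$ with $\mu\le1/3$. We estimate the rate at which each variable tends to zero by
$$a_j=\begin{cases}0,&z_j>\mu^{-1/2}z_{j'},\\2,&z_{j'}>\mu^{-1/2}z_j,\\1,&\text{otherwise.}\end{cases}\tag{3.4}$$
Then $a_j+a_{j'}=2$. Let $J_b=\{j:a_j=b\}$, and let $T$ be the set of pairs contained in $J_1$. Put $\sigma=1$ if $T\ne\emptyset$ and $\sigma=0$ otherwise. Define $R_z:R^{2n}\to R^n$ by
$$(R_zp)_i=\sum_{j\in\{i,n+i\}\setminus J_0}p_j/z_j.$$
This is $A_z$ with the terms of the large variables removed. We choose $\theta^2=\mu^{m-\sigma/2}\log(1/\mu)<1$ and the target $\hat z$ with $\hat z_j=\theta^{a_j}z_j$. Starting from $z^{(0)}=z$, we compute
$$z^{(l+1)}=z^{(l)}+W_zR_z(\hat z-z^{(l)}),\qquad l=0,\dots,m-1. \tag{3.5}$$

> **Algorithm 1**
>
> **Input:** accuracy $\epsilon\ge0$; parameters $\alpha,\tau$; an integer $m\ge1$; a point $z^0\in\mathcal N$. Set $k=0$.
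>
> **while** $\mu_k=\mu(z^k)>\epsilon$ **do**
>
> 1. Factorize the Newton matrix at $z^k$. If $\mu_k\le1/3$, compute $z^{(m)}$ from (3.5).
> 2. *(Fast iteration)* If $z^{(m)}$ was computed, lies in $\mathcal N$, and $\mu(z^{(m)})\le\mu_k^{5/4}$, set $z^{k+1}=z^{(m)}$.
> 3. *(Regular iteration)* Otherwise compute $\bar z$ from (3.1), (3.2) and $z^{k+1}=z^+$ from (3.3).
> 4. Set $k\leftarrow k+1$.

### 3.2 Polynomial complexity

In this subsection, implied constants depend only on $\alpha$ and $\tau$. We first bound the corrector directions.

**Lemma 3.1** *Let $z\in\mathcal N$ and $t_0=\beta/(4\sqrt{(1+2\kappa)n})$. For all $i\ge1$,*
$$\max\{\|\sqrt{xs}\,u^i/x\|,\ \|\sqrt{xs}\,v^i/s\|\}\le2\sqrt{\beta\mu}\,(3/t_0)^i.$$

*Proof* Treating the negative and positive entries of $r$ separately gives
$$\|r/\sqrt{xs}\|^2\le n\mu+n\alpha^2\tau^2\mu/\beta\le n\mu/\beta.$$
For complex $t$ with $|t|\le t_0$, write $\omega=xs+tr=xs(e+f)$. Then
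$$\|\sqrt{xs}\,f\|\le\tfrac14\sqrt{\beta\mu/(1+2\kappa)}.$$
Hence $|f_i|\le1/4$, $|\arg\omega_i|\le1.02|f_i|$, and $\frac34xs\le|\omega|\le\frac54xs$.

Consider any $\tilde x\in\mathbb C^n$ with $\operatorname{Re}\tilde x\ge0$ and $\tilde x\tilde s=\omega$, where $\tilde s=M\tilde x+q$. Put $\phi=\arg\tilde x$ and $\psi=\arg\omega-\phi$. The vector $\operatorname{Im}\tilde z$ lies in $\mathcal L$, and
$$\operatorname{Im}\tilde x\,\operatorname{Im}\tilde s=|\omega|\sin\phi\sin\psi,\qquad|\sin\phi+\sin\psi|\le|\arg\omega|.$$
We apply Lemma 2.1(i) to $\sqrt{|\omega|}\sin\phi$ and $\sqrt{|\omega|}\sin\psi$, and obtain
$$\|\sqrt{xs}\sin\phi\|\le1.02\sqrt{5/3}\,\sqrt{1+2\kappa}\,\|\sqrt{xs}\,f\|\le0.33\sqrt{\beta\mu}. \tag{3.6}$$
As $|\phi_i|\le\pi/2$ and $x_is_i\ge\beta\mu$, it follows that
$$\|\sqrt{xs}\,\phi\|\le\sqrt{\beta\mu},\qquad\|\sqrt{xs}\,\psi\|\le\sqrt{\beta\mu}. \tag{3.7}$$
In particular, all these angles are at most $1$ in absolute value. Thus $\operatorname{Re}\tilde z$ is positive and feasible, with gap at most $\frac54n\mu$. By Lemma 2.1(iii), $\tilde x$ is bounded uniformly in $t$.

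Consequently, for large $C$ and all $|t|\le t_0$, the holomorphic map $\tilde x\mapsto\tilde x(M\tilde x+q)-xs-tr$ has no zero on the boundary of
$$\Omega=\{\tilde x:\operatorname{Re}\tilde x_i>0,\ |\tilde x_i|<C\text{ for all }i\}.$$
By the argument principle in several variables [2], its number of zeros in $\Omega$, counted with multiplicity, is finite and independent of $t$.

For $t=0$, the first inequality in (3.6) shows that a zero is real. Then $A_{z+\tilde z}(z-\tilde z)=0$, so $\tilde z=z$. This zero is simple by Lemma 2.1(ii). Hence for each $t$ there is exactly one zero, and its Jacobian is nonsingular. By the implicit function theorem, the corresponding point $z(t)$ is holomorphic on the disc. Comparing coefficients shows that its Taylor coefficients are the $w^i$.

The function $F(t)=\sqrt{xs}\log(x(t)/x)$ vanishes at $0$, and $\|\operatorname{Im}F\|\le\sqrt{\beta\mu}$ by (3.7). On $|t|=t_0$, the $i$th Fourier coefficient of $\operatorname{Im}F$ has norm $t_0^i\|F_i\|/2$, where $F_i$ is the $i$th Taylor coefficient. So $\|F_i\|\le2\sqrt{\beta\mu}\,t_0^{-i}$, and $\|F(t)\|\le\sqrt{\beta\mu}$ for $|t|\le t_0/3$. On this smaller disc $|\log(x_i(t)/x_i)|\le1$, and therefore
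$$\|\sqrt{xs}\,(x(t)/x-e)\|\le2\sqrt{\beta\mu}.$$
Cauchy's estimate gives the bound for $u^i$. The proof for $v^i$ is the same. □

Put $\eta=\alpha\beta/(192\sqrt{1+2\kappa})$.

**Lemma 3.2** *The test (3.2) succeeds for some $l$ with $2^{-l}\ge\eta$. The accepted point satisfies*
$$\mu(\bar z)\le(1-0.4\eta/\sqrt n)\mu,\qquad\delta(\bar z)\le(1-\eta/6)\alpha.$$

*Proof* Choose $l$ with $\eta<2^{-l}\le2\eta$. Then $3t/t_0\le1/8$. Lemma 3.1 gives $\|(\bar z-z)/z\|_\infty\le2/7$. By (3.1), the vector $h=\bar x\bar s-xs-tr$ contains only terms of degree greater than $l$ in $t$. Hence
$$\|h\|\le\mu\sum_{i>l}(i-1)8^{-i}\le4^{-l}\mu/12\le2^{-l}\alpha\tau\mu/8.$$
So the test succeeds at this $l$ or earlier.

Now let $l$ be the accepted value. We have $(\tau-1)\mu\le e^Tr/n\le(\tau+\alpha\tau-1)\mu$ and $|e^Th|/n\le t\alpha\tau\mu/8$. Thus
$$(1-t)\mu\le\mu(\bar z)\le(1-0.4t)\mu.$$
Moreover,
$$\bar x\bar s-\tau\mu(\bar z)e\ge\bar x\bar s-\tau\mu e=(1-t)(xs-\tau\mu e)^++(1-2^{-l})(xs-\tau\mu e)^-+h.$$
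Since $t\le2^{-l}/\sqrt2$, we conclude that
$$\delta(\bar z)\le\alpha\,\frac{1-\frac78\,2^{-l}}{1-t}\le\alpha\,(1-2^{-l}/6).\qquad\square$$

**Lemma 3.3** *If $E=0$, the point (3.3) solves (2.1). Otherwise $z^+\in\mathcal N$, $\delta(z^+)\le(1-\eta/12)\alpha$, and $\mu(z^+)\le\min\{1,2\theta^2\}\mu(\bar z)$.*

*Proof* The case $\theta=1$ is clear, so let $\theta<1$. Along the arc $\bar z+\xi\bar w^1+\xi^2\bar w^2$, the vector of products equals
$$\bar x\bar s\,\big((1-\xi)^2e+\xi^3(U^1V^2+U^2V^1)+\xi^4U^2V^2\big).$$
If $E=0$, the products are positive for $\xi<1$ and vanish at $\xi=1$, which proves the first claim.

Otherwise, for $\xi\le1-\theta$ they differ from $(1-\xi)^2\bar x\bar s$ by a relative error of at most $E/\theta^2=\gamma/(8\sqrt n)$. The arc therefore stays positive, and Lemma 2.1(iv) gives $\delta(z^+)\le\alpha-\gamma/2$. Here $\gamma\ge\alpha\eta/6$ by Lemma 3.2. Finally, $\mu(z^+)\le(\theta^2+(1-\theta)^3E)\mu(\bar z)$ and $E\le\theta^2\le1$, which gives the last claim. □

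We next determine where the predictor is long. Fix a solution $z^*$ and put $\Gamma=C_0n^2(1+\kappa)\chi$. We take $C_0=C_0(\alpha,\tau)$ so large that
$$\Gamma\ge64n\chi\Gamma_0,\qquad\Gamma\ge96\sqrt n/(\alpha\eta).$$
For $z\in\mathcal N$, call $\lambda(y)=\log_\Gamma(y/\sqrt\mu)$ the *level* of a number $y\ge0$, with $\lambda(0)=-\infty$. Write $\lambda_j=\lambda(z_j)$, and set
$$\Lambda_0=\{\lambda(z_j^*):z_j^*>0\},\qquad\Lambda_1=\{0\},\qquad\Lambda_2=-\Lambda_0.$$
Take a conformal decomposition of $z-z^*$, and let $\lambda(g)=\lambda(\|g\|_\infty)$ for each of its terms $g$. We have $\beta\le z_jz_{j'}/\mu\le n$, and Lemma 2.1(iii) gives $|g_j|\le|z_j-z_j^*|\le\Gamma_0z_j$. Therefore
$$|\lambda_j+\lambda_{j'}|\le1,\qquad\lambda(z_j^*)\le\lambda_j+1,\qquad g_j\ne0\ \Rightarrow\ \lambda(g)\le\lambda_j+1. \tag{3.8}$$

**Lemma 3.4** *Every $\lambda_j$ is within distance $5$ of $\Lambda_0\cup\Lambda_1\cup\Lambda_2$.*

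*Proof* Suppose this fails for $j$, and let $c=|\lambda_j|$. By symmetry, both $c$ and $-c$ are at distance more than $5$ from the union; in particular $c>5$. Let $p^{(\pm)}$ be the sum of the terms $g$ with $|\lambda(g)\mp c|\le3$, and put $\varepsilon=2n/\Gamma$. For either sign and any index $k$ there are three cases.

- If $\lambda_k<\pm c-4$, then $p^{(\pm)}_k=0$ by (3.8).
- If $\lambda_k>\pm c+4$, then $|p_k^{(\pm)}|\le\varepsilon z_k$.
- If $|\lambda_k\mp c|\le4$, then $\lambda(z_k^*)\le\pm c+5$ by (3.8). The choice of $c$ forces $\lambda(z_k^*)<\pm c-5$. Hence $z_k^*\le z_k/\Gamma$, all $g_k$ are nonnegative, and $0\le p_k^{(\pm)}\le z_k$.

Let $p=p^{(+)}-p^{(-)}\in\mathcal L$. Then $|p_k|\le2z_k$. Moreover, $p_k>2\varepsilon z_k$ implies $\lambda_k>1$, and $p_k<-2\varepsilon z_k$ implies $\lambda_k<-1$. By (3.8), the two members of a pair cannot both have level above $1$, nor both below $-1$. Thus $p_kp_{k'}\le4\varepsilon z_kz_{k'}$ for every pair, and the positive products sum to at most $4\varepsilon n\mu$.

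The pair containing $j$ can be written as $\{k,k'\}$ with $|\lambda_k-c|\le1$ and $|\lambda_{k'}+c|\le1$. A term $g$ with $g_k\ne0$ that is not included in $p^{(+)}$ has level below $\lambda_k-2$. Hence
$$p_k\ge(1-1/\Gamma-2n/\Gamma^2-\varepsilon)z_k\ge z_k/2.$$
In the same way $p_{k'}\le-z_{k'}/2$, so $p_kp_{k'}\le-\beta\mu/4$. Since $(1+4\kappa)4\varepsilon n<\beta/4$, this contradicts (2.2). □

We call the numbers $z_j^*z_k^*>0$ the *critical values*. There are at most $n^2$ of them. When $z^*\neq0$, let $d(z)$ be the minimum of $|\log_\Gamma(\mu/\mu^c)|$ over the critical values $\mu^c$.

**Lemma 3.5** *Let $z\in\mathcal N$ and $d=d(z)\ge80$. There are $\tilde a\in\{0,1,2\}^{2n}$ with $\tilde a_j+\tilde a_{j'}=2$ and $y^1,y^2\in\mathcal L$ such that*
$$|y_j^b/z_j-[\tilde a_j=b]|\le\Gamma^{6-d/4}\qquad\text{for }b=1,2\text{ and all }j,$$
*where $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise.*

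*Proof* The sets $\Lambda_0,\Lambda_1,\Lambda_2$ are at mutual distances at least $d/2$. By Lemma 3.4, there is a unique $\tilde a_j$ such that $\lambda_j$ is within $5$ of $\Lambda_{\tilde a_j}$. Then (3.8) gives $\tilde a_j+\tilde a_{j'}=2$. Assign each term $g$ to a set $\Lambda_b$ nearest to $\lambda(g)$, and let $y^b$ be the sum of the terms assigned to $\Lambda_b$.

If $g$ is assigned to $\Lambda_b$ with $b\ne\tilde a_j$, then $|\lambda(g)-\lambda_j|\ge d/4-5>1$. By (3.8), this implies $|g_j|\le\Gamma^{5-d/4}z_j$. Similarly, $z_j^*\le\Gamma^{5-d/2}z_j$ whenever $\tilde a_j\ne0$. Since $z=z^*+\sum g$ and $2n+1\le\Gamma$, the claim follows. □

**Corollary 3.6** *If $d=d(\bar z)\ge80$, the predictor gives $\mu(z^+)\le\Gamma^{-d/8}\mu(\bar z)$.*

*Proof* Apply Lemma 3.5 to $\bar z$, and put $\varepsilon=\Gamma^{6-d/4}$. Then $\|A_{\bar z}(y^1+2y^2)-2e\|_\infty\le6\varepsilon$. By Lemma 2.1(ii),
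$$\|\bar w^1/\bar z+\tilde a\|_\infty\le(3+6K)\varepsilon\le\Gamma\varepsilon.$$
For each pair, $1-\tilde a_j\tilde a_{j'}=[\tilde a_j=2]+[\tilde a_{j'}=2]$. Hence $e-U^1V^1$ differs from $A_{\bar z}y^2$ by at most $(3\Gamma+2)\varepsilon$ in each entry, and
$$\|\bar w^2/\bar z-[\tilde a=2]\|_\infty\le\Gamma^2\varepsilon\le1.$$
The products $U^1V^2$, $U^2V^1$ and $U^2V^2$ vanish when $\bar w^1/\bar z$ and $\bar w^2/\bar z$ are replaced by $-\tilde a$ and $[\tilde a=2]$. Thus $E\le11\Gamma^2\varepsilon\le\Gamma^{9-d/4}$. As $\gamma\ge\alpha\eta/6$, we obtain $2\theta^2\le\Gamma^{10-d/4}\le\Gamma^{-d/8}$, and Lemma 3.3 applies. □

**Theorem 3.7** *Let $M$ be a $P_*(\kappa)$-matrix, $z^0\in\mathcal N$ and $\epsilon>0$. Put $L=\max\{2,\log(\mu_0/\epsilon)\}$ and $N=\sqrt{n(1+\kappa)}$. Algorithm 1 is well defined, and each iterate lies in $\mathcal N$ or solves (2.1). It stops after*
$$O\big(\min\{NL,\ n^2(N\log(n(1+\kappa)\chi)+\log L)\}\big)$$
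*iterations. Each iteration uses at most two factorizations and $m+O(\log(2+\kappa))$ backsolves.*

*Proof* The statements on the iterates and on the cost follow from Lemmas 3.2 and 3.3. Every iteration lowers $\log\mu$ by $\Omega(1/N)$, which gives the bound $O(NL)$.

A fast iteration occurs only when $\log(1/\mu)\ge1$, and it multiplies this number by at least $5/4$. So there are $O(\log L)$ fast iterations.

If $z^*=0$, then $\bar z\in\mathcal L$, $\bar w^1=-\bar z$ and $\bar w^2=0$. In that case the first regular iteration solves the problem, so assume $z^*\ne0$. For each regular iteration, let $\Delta=d(\bar z)\log\Gamma$. This is the distance from $\log\mu(\bar z)$ to the logarithm of a nearest critical value.

Consecutive corrected points differ in $\log\mu$ by $\Omega(1/N)$. Hence $O(n^2N\log\Gamma)$ regular iterations have $\Delta<80\log\Gamma$.

In every other regular iteration, the predictor lowers $\log\mu$ by at least $\Delta/8$, by Corollary 3.6. If $\Delta\ge8L$, this iteration is the last. For the remaining ones, fix the nearest critical value and an integer $i$ with $2^i\le\Delta<2^{i+1}$. Then $\log\mu(\bar z)$ lies in an interval of length $2^{i+2}$ and decreases by at least $2^{i-3}$ each time. This can happen at most $33$ times. There are at most $n^2$ critical values and $O(\log L)$ values of $i$, which completes the count. □

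The regular iteration commutes with the scaling $(x,s)\mapsto(D^{-1}x,Ds)$, where $D$ is positive diagonal. This scaling preserves $\kappa$, $\mu$ and $\delta$. Therefore $\chi$ in Theorem 3.7 may be replaced by its infimum over the matrices $DMD$.

### 3.3 Superlinear convergence

In this subsection $z\in\mathcal N$, $\mu$ is sufficiently small, and $\rho=\sqrt\mu$. Implied constants may depend on $M,q,\alpha,\tau,m$, but not on $z$ or on $\theta\in(0,1]$. We omit the subscript $z$ from $A$, $R$ and $W$.

By Lemma 3.4, each $z_j$ is of exact order $1$, $\rho$ or $\mu$. Since $z_jz_{j'}=\Theta(\mu)$, the rule (3.4) identifies these orders:
$$z_j=\Theta(\rho^{a_j}). \tag{3.9}$$
Put $J=J_1\cup J_2$. For $p\in\mathcal L$ and an index set $I$, let $\pi_Ip$ be the shortest vector of $\mathcal L$ that agrees with $p$ on $I$. The map $\pi_I$ is linear, and $\|\pi_Ip\|=O(\|p_I\|)$. By (3.9), $(A-R)p=O(\|p\|)$ for all $p$. By (3.9) and Lemma 2.1(ii), $Wb=O(\|b\|)$ for all $b$.

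**Lemma 3.8** *The set $J_0$ is the union of the supports of the solutions. In particular, $\sigma=1$ exactly when the problem is degenerate. For each $\theta\in(0,1]$ there is $y\in z+\mathcal L$ with $y=\hat z(e+O(\rho))$ and $y=\hat z$ on $J_2$, where $\hat z_j=\theta^{a_j}z_j$.*

*Proof* By Lemma 2.1(iii) and (3.9), an index that is positive in some solution belongs to $J_0$. Thus $z^*_J=0$. Define
$$y^2=\pi_{J_2}(z-z^*),\qquad y^1=\pi_J(z-z^*-y^2),\qquad y^0=z-y^1-y^2.$$
Then $y^2=O(\mu)$ and $y^1=O(\rho)$. The point $y^0\in z+\mathcal L$ vanishes on $J$ and equals $z+O(\rho)>0$ on $J_0$. So it is a solution with support $J_0$, which proves the first two claims.

Take $y=y^0+\theta y^1+\theta^2y^2$. It equals $\theta^2z$ on $J_2$, $\theta z+O(\theta\mu)$ on $J_1$, and $z+O(\rho)$ on $J_0$. □

**Lemma 3.9** (i) *Every $p\in\mathcal L$ satisfies $\|p_J\|=O(\rho\|(Rp)_T\|+\mu\|Rp\|)$.*

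(ii) *Every vector of $R^n$ supported on $T$ belongs to $R(\mathcal L)$.*

*Proof* (i) Suppose first that $p_{J_2}=0$, so that $Rp$ is supported on $T$. We have $A\pi_Jp=Rp+O(\|p_{J_1}\|)$. Lemma 2.1(ii) and (3.9) give $\|p_{J_1}\|=O(\rho\|Rp\|+\rho\|p_{J_1}\|)$. For small $\rho$, this yields $\|p_{J_1}\|=O(\rho\|(Rp)_T\|)$.

In general, $\|p_{J_2}\|=O(\mu\|Rp\|)$ by the definition of $R$. Now apply the first case to $p-\pi_{J_2}p$. On $T$, its image under $R$ differs from $Rp$ by $O(\|p_{J_2}\|/\rho)$, and (i) follows.

(ii) Let $b$ be supported on $T$, and put $w=Wb$. Then $(Rw)_T=(Aw)_T=b_T$, and $\|w_{J_2}\|=O(\mu\|b\|)$ by Lemma 2.1(ii). Hence $R(w-\pi_{J_2}w)$ is supported on $T$ and equals $b+O(\rho\|b\|)$. This vector depends linearly on $b$. For small $\rho$, the resulting linear map on the vectors supported on $T$ is invertible, hence onto. □

The next lemma shows that each backsolve after the first gains a full factor $\mu$, even for degenerate problems.

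**Lemma 3.10** *For every $\theta\in(0,1]$, the iteration (3.5) gives*
$$z^{(m)}=\hat z\big(e+O(\rho+\mu^{m-\sigma/2}/\theta^2)\big),\qquad\|z^{(m)}-z\|=O(\mu^{1-\sigma/2}).$$

*Proof* Let $b^l=R(\hat z-z^{(l)})$, and take $y$ from Lemma 3.8. The vector $R(\hat z-y)$ is supported on $T$ and has norm $O(\theta\rho)$. By Lemma 3.9(ii), it lies in $R(\mathcal L)$. Since $y-z^{(l)}\in\mathcal L$, it follows that $b^l=Rp$ for some $p\in\mathcal L$.

The vector $Rp$ depends only on $p_J$, so we may replace $p$ by $\pi_Jp$. Lemma 3.9(i) then gives
$$\|p\|=O(\rho\|b^l_T\|+\mu\|b^l\|).$$
We have $Wb^l=p-W(A-R)p=O(\|p\|)$ and $b^{l+1}=b^l-RWb^l=(A-R)Wb^l$. Hence $b^{l+1}_T=0$, and
$$\|z^{(l+1)}-z^{(l)}\|+\|b^{l+1}\|=O(\rho\|b_T^l\|+\mu\|b^l\|).$$
Since $b^0=O(1)$, we obtain $\|b^m\|=O(\mu^{m-\sigma/2})$ and the second claim. The second claim implies the first one on $J_0$. On $J_2$ the relative error is at most $\|b^m\|/\theta^2$.

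On $J_1$, apply Lemma 3.9(i) to $z^{(m)}-y$, whose image under $R$ is $R(\hat z-y)-b^m$. This gives
$$\|(z^{(m)}-y)_{J_1}\|=O(\theta\mu+\mu\|b^m\|).$$
Dividing by $\hat z_j=\Theta(\theta\rho)$ and using $y=\hat z(e+O(\rho))$ completes the proof. □

**Theorem 3.11** *Let $M$ be a $P_*(\kappa)$-matrix, $z^0\in\mathcal N$ and $\epsilon=0$. Let $\sigma=1$ if the problem is degenerate and $\sigma=0$ otherwise. Either Algorithm 1 stops at a solution, or all sufficiently late iterations are fast and*
$$\mu_{k+1}=(1+o(1))\,\mu_k^{\,m+1-\sigma/2}\log(1/\mu_k).$$
*In the second case, $z^k$ converges to a maximally complementary solution $z^\infty$, and $\|z^k-z^\infty\|=\Theta(\mu_k^{1-\sigma/2})$. Thus the gap and the iterates converge with Q-order $m+1-\sigma/2$, in the sense that the ratio of the logarithms of successive errors tends to this number.*

*Proof* Suppose that the algorithm does not stop, so that $\mu_k\to0$. Note that $\hat x\hat s=\theta^2xs$. With our choice of $\theta$, Lemma 3.10 shows that $z^{(m)}>0$ and
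$$x^{(m)}s^{(m)}=\theta^2xs\big(e+O(1/\log(1/\mu))\big).$$
Hence $\mu(z^{(m)})\le\mu^{5/4}$ for small $\mu$. By Lemma 2.1(iv), the fast step raises $\delta$ by $O(1/\log(1/\mu))$.

Along consecutive fast iterations, $\log(1/\mu_k)$ grows geometrically. So the total increase of $\delta$ from iteration $k$ onward is $O(1/\log(1/\mu_k))$. A regular iteration ends with $\delta\le\alpha-\alpha\eta/12$. By induction, once this happens at a sufficiently small gap, every later fast step is accepted. There are thus finitely many regular iterations, and the formula for $\mu_{k+1}$ follows.

By Lemma 3.10, $\|z^{k+1}-z^k\|=O(\mu_k^{1-\sigma/2})$. Summing gives convergence and the upper bound on $\|z^k-z^\infty\|$. By (3.9), the limit has support $J_0$, so it is maximally complementary by Lemma 3.8. The lower bound comes from the entries in $J_1$ when $\sigma=1$, and from those in $J_2$ when $\sigma=0$. □

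## 4 Optimality of the order

An *$m$-solve rule* chooses vectors $b^1,\dots,b^m$ and receives $w^l=W_zb^l$. Each $b^l$ is a Borel function of the current point $z$ and of the earlier answers, and may also depend on the optimal partition. An *output* is any point
$$z^+\in\mathcal F\cap(z+\operatorname{span}\{w^1,\dots,w^m\}),$$
however it is selected. The fast step (3.5) and the Taylor predictors of [7,9] are of this form.

**Theorem 4.1** *Let $n\ge m+2$ and $\sigma\in\{0,1\}$. For every $m$-solve rule there are a constant $c>0$ and an LCP with positive definite matrix, degenerate exactly when $\sigma=1$, with the following property. At points $z$ of its central path with arbitrarily small $\mu$, every output satisfies $\mu(z^+)\ge c\,\mu^{m+1-\sigma/2}$.*

*Proof* We choose the problem at random. Let $B=\{1+\sigma,\dots,n\}$ and $M=I+G$. The entries in the rows $B$ of $G$ are independent and uniform on $[-1/(2n),1/(2n)]$. Independently, $x_B^*$ is uniform on $[1,2]^B$. If $\sigma=1$, the first row of $G$ and $x_1^*$ are zero. Put $q=-Mx^*$.

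Since $\|G\|\le1/2$, the matrix $M$ is positive definite and $(x^*,0)$ is the unique solution. All these problems have the same optimal partition. Every feasible point satisfies
$$x^Ts=(x^*)^Ts+(x-x^*)^TM(x-x^*)\ge\|s_B\|+\tfrac12\|x-x^*\|^2. \tag{4.1}$$
Fix a small $\mu$, and let $z$ be the central point with $xs=\mu e$. By (4.1), $x_B\in[1/2,3]^B$. If $\sigma=1$, then $x_1=s_1=\sqrt\mu$.

Let $D=\operatorname{diag}(s/x)$. In terms of $c^l=sb^l$, the answers are
$$u^l=(M+D)^{-1}c^l,\qquad v^l=Mu^l=c^l-Du^l.$$
We may assume that the $c^l$ are orthonormal. Indeed, we can orthogonalize each query against the earlier ones and replace a dependent query by a new direction. The original answers can then be recovered, and the set of outputs can only grow.

Let $H$ consist of the rows $B$ of $(M+D)^{-1}$. If $\sigma=1$, the remaining row is $e_1^T/2$. For fixed $G$, the identity $x^*=x-\mu M^{-1}x^{-1}$ expresses $x_B^*$ through $x_B$, with Jacobian $I+O(\mu)$. For fixed $x$, the identity $G=((M+D)^{-1})^{-1}-D-I$ expresses $G$ through $H$, with bounded Jacobian. Also $\|H\|\le2$.

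Hence the law of $(H,x_B)$ is at most $C$ times a reference law, with $C$ independent of $\mu$. Under the reference law, $H$ has independent standard normal entries, and $x_B$ is uniform on $[1/2,3]^B$ and independent of $H$.

Let $\mathcal E$ be spanned by $s$ and, if $\sigma=1$, by $e_1$. The space $\mathcal E_l=\mathcal E+\operatorname{span}\{v^1,\dots,v^{l-1}\}$ has dimension at most $m+1<n$. It therefore has a unit normal $\nu$, which is supported on $B$ and determined by the past.

Under the reference law, $Hc^l$ is standard normal given the past, because the queries are orthonormal. So $\nu^Tv^l$ is conditionally normal, with standard deviation $\|D\nu\|\ge\mu/9$. Consequently,
$$\operatorname{dist}(v^l,\mathcal E_l)<\varepsilon\mu$$
has probability at most $9\varepsilon$. Take $\varepsilon=1/(18mC)$. Under the original law, with probability at least $1/2$ all $m$ distances are at least $\varepsilon\mu$.

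Suppose that this event occurs. Let $V=(v^1,\dots,v^m)$, and let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$. We have $\|V\|\le\|M\|\,\|(M+D)^{-1}\|\le3$. The product of the singular values of $\Pi V$ equals the product of the $m$ distances. Hence $\|\Pi v\|\ge(\varepsilon\mu/3)^m\|v\|$ for all $v$ in the range of $V$. For an output $z^+$, take $v=s^+-s$. By (4.1),
$$n\mu(z^+)\ge\|s_B^+\|\ge\|\Pi(s^+-s)\|\ge(\varepsilon\mu/3)^m\|s^+-s\|. \tag{4.2}$$

If $\mu(z^+)>\mu/(6n)$, there is nothing to prove. Otherwise, for $\sigma=1$ we have $s_1^+=x_1^+\le\sqrt\mu/2$, while $s_1=\sqrt\mu$. For $\sigma=0$ we have $s_1^+\le\mu/6$ by (4.1), while $s_1\ge\mu/3$. In both cases $\|s^+-s\|\ge\mu^{1-\sigma/2}/6$, and (4.2) gives the required bound.

Finally, take $\mu=1/k$ for all large $k$. Each of the corresponding events has probability at least $1/2$. By Fatou's lemma, infinitely many of them occur with probability at least $1/2$. Any problem for which this happens has the stated property. □

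**Remark 4.2** Theorem 4.1 does not cover methods that use information from earlier iterations or factorize another matrix. For example, replace (3.5) by
$$z^+=z+W_{\hat z}(2e-A_{\hat z}z),$$
which is one solve with the Newton matrix at the target. With $y$ from Lemma 3.8, we have $z^+-y=W_{\hat z}(2e-A_{\hat z}y)$. Since $\hat x\hat s=\theta^2xs$, Lemma 2.1(ii) applies at $\hat z$ and gives
$$z^+=\hat z(e+O(\rho))\qquad\text{for every }\theta\in(0,1].$$
Choose $\theta^2=\mu^{p-1}$ with $p\ge3/2$. The proof of Theorem 3.11 then shows that the gap converges with the prescribed Q-order $p$, with one factorization and one backsolve in every late iteration.

## 5 Conclusions

We have given a method for strictly feasible $P_*(\kappa)$-LCPs that works in the neighborhood of Ai and Zhang and uses neither the handicap nor prior knowledge of degeneracy. Its late iterations cost one factorization and $m$ backsolves. Its Q-order is $m+1/2$ for degenerate problems and $m+1$ for nondegenerate ones. For $n\ge m+2$, both orders are optimal among $m$-solve rules. The number of iterations is $O(\sqrt{n(1+\kappa)}\,L)$. For a fixed matrix it is also $O(\log L)$, uniformly in $q$ and in the starting point in $\mathcal N$. The analysis assumes exact arithmetic, and we have not tested the method numerically.

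Two questions remain open.

1. Can the factor $n^2$ in Theorem 3.7, which counts the critical values, be reduced?
2. What is the best order with $m$ solves per iteration when a fixed number of earlier iterates may be used?
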